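\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\N}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Z}{{\bf Z}}
\newcommand{\Id}{\mathrm{Id}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{How fast can an alternating birth-death process\\ reach equilibrium?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An alternating birth-death process can move only upwards in one state of its
environment and only downwards in the other. We ask how fast it can approach a
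prescribed distribution. Any process which starts at $m$ and moves at most one
unit per step has, after $j$ steps, a total variation error at least as large as
the target's mass outside $[m-j,m+j]$. For every target on an interval of $\ZZ$
with nondecreasing hazard rate, in particular for every log-concave target, we
construct a discrete time alternating chain whose error after $3j+2$ steps is at
most this mass. One chain does this for all $j$ and all starting states in the
birth phase. Its $k$-step transition probabilities have a closed form, and on
$N+1$ levels it is exactly stationary after $2N+1$ steps.

The rates come from a characterization of the ergodic one-sided processes (with
positive phase-preserving birth and death rates) whose busy period is
exponential. We obtain analogous formulas and bounds for the unit speed
telegraph process on $\R$, for positive $C^1$ densities with nondecreasing hazard
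rate. For the normal law this process converges faster than any exponential.
\end{abstract}

\noindent{\it MSC2020-classification}: 60J27 (Primary), 60J10, 60J25, 60K25 (Secondary)

\section{Introduction}

Daduna \cite{Dad} studied birth-death processes whose direction is set by an
environment with two states, $b$ for births and $d$ for deaths. All rates may
depend on the level, and a birth or a death may switch the environment at the
same instant. The class contains retrial queues, discretized dams and lattice
versions of the telegraph process. Daduna computed the stationary distribution,
and he used the switching rates as controls to make a telegraph particle of
constant speed ergodic.

We continue this control problem. Suppose that the stationary distribution $p$
of the level is prescribed and the speed is bounded. \emph{How fast can the
process be made to converge?} To bound the speed we count the steps of the
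uniformized chain. If a process starts at $m$ and moves at most one unit per
step, then its total variation distance from $p$ after $j$ steps is at least
\begin{equation}\label{eq:limit}
\varepsilon_m(j):=\sum_{n:\,|n-m|>j}p_n .
\end{equation}
This holds even if the process has unlimited memory and is designed for the
particular $m$ and $j$. An alternating chain has one bit of memory and no clock.
Our main result (Theorem \ref{thm:TV} and Corollary \ref{cor:three}) is that, if
$p$ has nondecreasing hazard rate, there is an explicit alternating chain $P$
whose stationary distribution $\pi$ has level marginal $p$ and which satisfies
\[
\|P^{3j+2}((m,b),\cdot)-\pi\|\le\varepsilon_m(j)\qquad\text{for all $m$ and $j$.}
\]

The rates are found through a queueing question. The busy period of an ordinary
birth-death process with at least three states is never exponential, since its
density at zero is the death rate $\mu_1$ and its mean exceeds $1/\mu_1$. For an
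alternating process it can be exponential, and this single requirement imposes
two relations on the rates at every level (Theorem \ref{thm:busy}). These
relations make the generator triangular in an explicit basis. They can be met
only with the simultaneous jumps of level and environment which the model of
\cite{Dad} provides.

That a direction variable can accelerate convergence is known from Diaconis,
Holmes and Neal \cite{DHN} and Chen, Lov\'asz and Pak \cite{CLP}. Spectra of
such two-copy ``lifts'' of a path have recently been studied for several targets
by Robichon, Monthus and Krauth \cite{RMK}. Fastest mixing chains without a
direction variable are treated in \cite{BDSX,FK}. Chains which become stationary
in finite time go back at least to Brosh and Gerchak \cite{BG}. Apers, Sarlette
and Ticozzi \cite{AST} reach an arbitrary target on a finite graph exactly, in a
time equal to the diameter. On a path with $N$ vertices their lift has of order
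$N^3$ states, contains a clock and must be suitably initialized. For our targets
two states per level give exact stationarity from every initial state, in about
twice that time.

On the real line, telegraph processes with position dependent switching rates
are also called zig-zag processes. Exponential convergence was proved by
Fontbona, Gu\'erin and Malrieu \cite{FGM} and by Bierkens and Roberts \cite{BR}.
Bierkens and Verduyn Lunel \cite{BVL} characterized the spectrum for unimodal
targets and minimal switching rates, and treated small additional switching by
perturbation. We show that a particular choice of additional switching gives a
closed form for the transition function (Theorem \ref{thm:tele}). For the normal
law it removes all nonzero eigenvalues, and the distance to equilibrium of a
particle which starts at the origin moving right is at most $e^{-t^2/18}$.

The closest precedent we know, and the starting point of our construction, is
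the result of Castro and Cox \cite{CC} that a string with a damping coefficient
of the form $\mathrm{const}/x$ can come to rest in finite time; see also
\cite{FHS}. Their equation governs the probability flux of a telegraph process
whose stationary law is uniform on an interval. In analytic terms, our rates on
$\R$ make a Laplace invariant of the Kolmogorov equations vanish. This classical
device was applied to other kinetic equations with two-state noise by Ganzha,
Loginov and Tsarev \cite{GLT}. Proposition \ref{prop:min} below is an
intertwining in the sense of Diaconis and Fill \cite{DF}.

\medskip
\noindent\textbf{Structure of the paper.} Section \ref{sec:rates} introduces the
rates and the two identities on which the lattice results rest. Section
\ref{sec:one} treats the one-sided process and the finite state space. Section
\ref{sec:two} contains the transition probabilities and the convergence bound,
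and ends with the telegraph process.

\medskip
\noindent\textbf{Assumptions and conventions.} The levels form an interval
$I\subset\ZZ$ with at least two points. The process $\Z=(Z(t):t\ge0)$ has state
space $E=I\times\{d,b\}$, and $X(t)$ is its level. As in \cite{Dad}, the
off-diagonal entries of its intensity matrix $Q$ are
\begin{align*}
q(n,b;n+1,b)&=\lambda_n, & q(n,b;n+1,d)&=\kappa_n, & q(n,b;n,d)&=\delta_n,\\
q(n,d;n-1,d)&=\mu_n, & q(n,d;n-1,b)&=\nu_n, & q(n,d;n,b)&=\beta_n .
\end{align*}
They are nonnegative, and zero for transitions which would leave $E$. Put
$\Lambda_n=\lambda_n+\kappa_n$ and $M_n=\mu_n+\nu_n$. An \emph{alternating chain}
is a discrete time chain $(Z_k)$, with levels $X_k$, whose transition matrix is
$\Id+Q$ for such a $Q$. Ergodic means irreducible, non-explosive and positive
recurrent. The total variation distance is
$\|\rho-\pi\|=\sup_A|\rho(A)-\pi(A)|$.

\section{Rates in hazard form}\label{sec:rates}

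We number the states by $(n,d)=2n$ and $(n,b)=2n+1$, so that $E$ becomes an
interval of $\ZZ$. For a strictly positive probability $\pi$ on $E$ define the
tails and hazard rates
\[
S_i=\sum_{j\ge i}\pi_j,\qquad a_i=\pi_i/S_i,\qquad\text{so that}\quad
S_{i+1}=(1-a_i)S_i .
\]
For $i$ below $E$ we have $S_i=1$ and $a_i=0$. On $E$ we have $0<a_i<1$, except
that $a_i=1$ at the largest state, if there is one.

\begin{defn}
Let $\gamma=(\gamma_i:i\in E)$ be positive and nondecreasing, and put
$\gamma_i=0$ below $E$. The intensity matrix $Q(\pi,\gamma)$ is given by
\begin{equation}\label{eq:rates}
\begin{aligned}
\Lambda_n&=\gamma_{2n+1}\frac{1-a_{2n+1}}{a_{2n+1}}, &\quad
\kappa_n&=a_{2n+2}\Lambda_n, &\quad \delta_n&=\gamma_{2n},\\
M_n&=\frac{\gamma_{2n-1}}{a_{2n}}, &
\mu_n&=\frac{\gamma_{2n-2}}{a_{2n}}, &
\beta_n&=(\gamma_{2n}-\gamma_{2n-1})\frac{1-a_{2n}}{a_{2n}},
\end{aligned}
\end{equation}
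where $\kappa_n=\Lambda_n=0$ at a largest level. We say that these rates are in
\emph{hazard form}, and write $c_i=\gamma_i/a_i$ for $i\in E$.
\end{defn}

The monotonicity of $\gamma$ ensures $\nu_n,\beta_n\ge0$. For $n\in I$ let
$\chi_n$ be the indicator of the levels $\ge n$, and
\[
\psi_n=\chi_n-a_{2n}^{-1}1_{(n,d)} .
\]
For $n$ above $I$ put $\chi_n=\psi_n=0$.

\begin{lemma}\label{lem:dual}
For $Q=Q(\pi,\gamma)$ and $n\in I$,
\begin{align}
Q\psi_n&=c_{2n}(\psi_{n+1}-\psi_n),\label{eq:psi}\\
Q\chi_{n+1}&=c_{2n+1}\Big[a_{2n+1}\psi_{n+1}
+(1-a_{2n+1})\big(a_{2n}\psi_n+(1-a_{2n})\chi_n\big)-\chi_{n+1}\Big].\label{eq:chi}
\end{align}
Moreover $\pi Q=0$.
\end{lemma}

\begin{proof}
Write $a=a_{2n}$. The function $\psi_n$ equals $0$ below the state $(n,d)$,
$1-1/a$ at this state, and $1$ above it. So $Q\psi_n$ vanishes except possibly at
the following states, as far as they belong to $E$:
\begin{align*}
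Q\psi_n(n-1,b)&=\Lambda_{n-1}-\kappa_{n-1}/a=0,\\
Q\psi_n(n,d)&=M_n(1/a-1)+\beta_n/a=c_{2n}(1/a-1),\\
Q\psi_n(n,b)&=-\delta_n/a=-c_{2n},\\
Q\psi_n(n+1,d)&=-\mu_{n+1}/a=-c_{2n}/a_{2n+2}.
\end{align*}
This is \eqref{eq:psi}. At a largest level both sides of \eqref{eq:chi} are zero.
Otherwise $Q\chi_{n+1}=\Lambda_n1_{(n,b)}-M_{n+1}1_{(n+1,d)}$, and \eqref{eq:chi}
follows by inserting the identities
\begin{equation}\label{eq:ind}
1_{(n,d)}=a_{2n}(\chi_n-\psi_n),\qquad
1_{(n,b)}=a_{2n}\psi_n+(1-a_{2n})\chi_n-\chi_{n+1}.
\end{equation}
Since $\pi\psi_n=0$ and $\pi\chi_n=S_{2n}$, the right sides of \eqref{eq:psi} and
\eqref{eq:chi} have $\pi$-mean zero. At a smallest level, $Q\chi_n=Q1=0$. Now
\eqref{eq:ind} gives $\pi Q=0$.
\end{proof}

If $(a_i)$ is nondecreasing we may take $\gamma=a$, so that all $c_i=1$. The
total rates out of $(n,b)$ and $(n,d)$ are then
\[
\Lambda_n+\delta_n=1-(a_{2n+1}-a_{2n})\le1,\qquad
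M_n+\beta_n=1-(a_{2n}-a_{2n-1})\le1 .
\]

\begin{defn}
If $(a_i)$ is nondecreasing, the alternating chain with transition matrix
$P=\Id+Q(\pi,a)$ is the \emph{hazard chain} of $\pi$.
\end{defn}

The hazard chain has stationary distribution $\pi$, and it is irreducible.
Indeed, the transitions $\lambda_n,\delta_n,\mu_n$ within $E$ have positive
probability. At a smallest level $\beta_n>0$. If there is no smallest level, then
$a_i\to0$ as $i\to-\infty$, so $\beta_n+\nu_n>0$ at arbitrarily low levels.

Usually only the distribution of the level is prescribed.

\begin{lemma}\label{lem:split}
Let $p$ be a strictly positive probability on $I$ whose hazard rate
$h_n=p_n/\sum_{j\ge n}p_j$ is nondecreasing. Then $p$ is the level marginal of a
strictly positive $\pi$ on $E$ with nondecreasing $(a_i)$.
\end{lemma}

\begin{proof}
Put $a_{2n}=a_{2n+1}=1-\sqrt{1-h_n}$, except that at a largest level $N$ we put
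$a_{2N}=a_{2N-1}$ and $a_{2N+1}=1$. This sequence is nondecreasing, and
$(1-a_{2n})(1-a_{2n+1})=1-h_n$. Hence it is the hazard rate of the probability
$\pi_{2n}=a_{2n}\sum_{j\ge n}p_j$, $\pi_{2n+1}=p_n-\pi_{2n}$.
\end{proof}

\section{One-sided alternating birth-death process}\label{sec:one}

\subsection{Exponential busy periods}

Let $I=\N_0$. An \emph{excursion above $m$} lasts from a birth at level $m$ until
the next visit to level $m$. It starts in $(m+1,d)$ with probability
$\kappa_m/\Lambda_m$ and in $(m+1,b)$ otherwise. A \emph{busy period} is an
excursion above $0$. Its length does not depend on $\beta_0$, on $\delta_0$, or
on the way $M_1$ is split into $\mu_1$ and $\nu_1$.

\begin{theorem}\label{thm:busy}
Let $\Z$ be ergodic, with $\lambda_n>0$ and $\mu_{n+1}>0$ for all $n\ge0$. The
following are equivalent.
\begin{itemize}
\item[(a)] The length of the busy period is exponentially distributed.
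\item[(b)] The rates are those of some $Q(\pi,\gamma)$, except possibly for
$\beta_0$, $\delta_0$ and the splitting of $M_1$.
\end{itemize}
In this case the length of an excursion above $m$ is exponential with parameter
$\gamma_{2m+1}$, for every $m\ge0$.
\end{theorem}

\begin{proof}
\textbf{(a) implies (b).} Let $R_n(s)$ be the Laplace transform of the length of
an excursion above $n$. Suppose that $R_{n-1}(s)=r/(r+s)$ for some $n\ge1$ and
$r>0$. Put
\[
a=\kappa_{n-1}/\Lambda_{n-1}\in[0,1),\qquad q=\mu_{n+1}/M_{n+1}\in(0,1].
\]
Let $u(s)$ and $v(s)$ be the transforms of the passage times to level $n-1$ from
$(n,b)$ and $(n,d)$. An excursion above $n$ ends with a jump out of $(n+1,d)$.
It therefore ends in $(n,d)$ with probability $q$, independently of its length.
First step analysis gives
\begin{align}
r/(r+s)&=av+(1-a)u,\label{eq:f1}\\
(s+M_n+\beta_n)v&=M_n+\beta_nu,\label{eq:f2}\\
(s+\Lambda_n+\delta_n)u&=\delta_nv+\Lambda_nR_n\cdot\big(qv+(1-q)u\big).\label{eq:f3}
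\end{align}
As $s\to\infty$ we have $u,v,R_n\to0$. Hence $sv\to M_n$ and $su\to0$, and
\eqref{eq:f1} yields $r=aM_n$. In particular $a>0$. With
$g=r+a\beta_n/(1-a)$, the unique solution of the linear system
\eqref{eq:f1}, \eqref{eq:f2} is
\[
u=\frac{r}{r+s}\cdot\frac{g}{g+as},\qquad v=\Big(1+\frac sg\Big)u .
\]
Substitution in \eqref{eq:f3} gives
\[
R_n(s)=\frac{g+s(g-\delta_n)/\Lambda_n}{g+qs}.
\]
Since $R_n(s)\to0$, we must have $\delta_n=g$. Thus $R_n$ is the transform of an
exponential law with parameter $\delta_n/q$.

By induction every $R_n$ is exponential. Call its parameter $\gamma_{2n+1}$, put
$a_0=1/2$, and for $n\ge0$ put
\[
\gamma_{2n}=\gamma_{2n+1}\frac{\mu_{n+1}}{M_{n+1}},\qquad
a_{2n+1}=\frac{\gamma_{2n+1}}{\gamma_{2n+1}+\Lambda_n},\qquad
a_{2n+2}=\frac{\kappa_n}{\Lambda_n}.
\]
The relations found above say that for $n\ge1$
\[
\gamma_{2n-1}=a_{2n}M_n,\qquad
\gamma_{2n}=\delta_n=\gamma_{2n-1}+\frac{a_{2n}\beta_n}{1-a_{2n}} .
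\]
So $\gamma$ is positive and nondecreasing, all $a_i$ lie in $(0,1)$, and
\eqref{eq:rates} holds with the stated exceptions. By recurrence, the jump chain
started in $(1,b)$ does not stay in phase $b$ forever. Since
$\delta_n\le\gamma_{2n+1}$, this gives
\[
0=\prod_{n\ge1}\frac{\lambda_n}{\Lambda_n+\delta_n}
\ge\prod_{n\ge1}(1-a_{2n+1})(1-a_{2n+2}).
\]
Hence $\pi_i=a_i\prod_{j<i}(1-a_j)$ is a probability with hazard rates $a_i$.

\textbf{(b) implies (a).} Let $Z^*$ be an excursion above $m$, stopped when it
reaches level $m$, and let $\alpha$ be its initial law. For $n>m$ put
$y_n(t)=\EE\psi_n(Z^*(t))$. Then $y_n(0)=0$, because $\kappa_m/\Lambda_m=a_{2m+2}$.
Identity \eqref{eq:psi} holds for the stopped process too: its right side
vanishes on level $m$, and the exceptional rates do not enter. The function
$1-\psi_n$ has finite support and there is no explosion, so the forward equations
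give $y_n'=c_{2n}(y_{n+1}-y_n)$. The Laplace transforms therefore satisfy
\begin{equation}\label{eq:laplace}
|\hat y_{n+1}(s)|=(1+s/c_{2n})\,|\hat y_n(s)|\ge|\hat y_n(s)|,\qquad s>0 .
\end{equation}
Let $Q^*$ be the restriction of $Q$ to the levels above $m$. The expected
occupation times of $Z^*$ on these levels form the minimal nonnegative solution
of $xQ^*=-\alpha$. By Lemma \ref{lem:dual}, the restriction of $C\pi$ is a
solution, where $C=1/(\pi_{2m+1}\Lambda_m)$. Thus
\[
|\hat y_n(s)|\le C\,\pi|\psi_n|\le2CS_{2n}\longrightarrow0\qquad(n\to\infty).
\]
With \eqref{eq:laplace} this shows $y_n\equiv0$ for all $n>m$. Let
$F(t)=\EE\chi_{m+1}(Z^*(t))$ be the probability that the excursion is longer than
$t$. By \eqref{eq:ind},
\[
F'(t)=-M_{m+1}\PP\big(Z^*(t)=(m+1,d)\big)=-M_{m+1}a_{2m+2}F(t)=-\gamma_{2m+1}F(t).
\]
This proves (a) and the last assertion.
\end{proof}

\subsection{Transient distribution for the one-sided process}

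If the process starts at level $0$, equilibrium is established behind a front
which moves upwards.

\begin{prop}\label{prop:min}
Let $I=\N_0$ and let $Q(\pi,\gamma)$ be non-explosive. Start $\Z$ in $(0,d)$ with
probability $a_0$ and in $(0,b)$ otherwise. Let $\zeta$ have law $\pi$, and let
$K$ be an independent pure birth process with $K(0)=0$ and rate $c_{2n+1}$ in
state $n$ (equal to $\infty$ after a possible explosion). Then, for every $t$,
the state $Z(t)$ has the same law as $\min(\zeta,2K(t)+1)$.
\end{prop}

\begin{proof}
The process is irreducible and non-explosive, and $\pi Q=0$, so $\pi$ is
stationary. The initial law, and hence the law at every time, is at most $C\pi$
for a constant $C$. Thus $y_n(t)=\EE\psi_n(Z(t))$ satisfies $|y_n|\le2CS_{2n}$
and $y_n(0)=0$. As after \eqref{eq:laplace}, we get $y_n\equiv0$ for all $n\ge0$.

By \eqref{eq:chi}, the functions $G_n(t)=\PP(X(t)\ge n)/S_{2n}$ then satisfy
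\[
G_0\equiv1,\qquad G_{n+1}'=c_{2n+1}(G_n-G_{n+1}),\qquad G_{n+1}(0)=0 .
\]
Hence $G_n(t)=\PP(K(t)\ge n)$. Finally, $y_n\equiv0$ gives
$\PP(Z(t)=2n)=\pi_{2n}G_n(t)$. These two identities determine the law of $Z(t)$,
and $\min(\zeta,2K(t)+1)$ satisfies them too.
\end{proof}

\subsection{Finite state space}

\begin{prop}\label{prop:finite}
Let $I=\{0,\dots,N\}$. The eigenvalues of $Q(\pi,\gamma)$, with multiplicities,
are $0,-c_0,\dots,-c_{2N}$. If $(a_i)$ is nondecreasing, the hazard chain
satisfies $P^{2N+1}(z,\cdot)=\pi$ for every $z\in E$.
\end{prop}

\begin{proof}
By \eqref{eq:ind}, the functions $\psi_N,\dots,\psi_0,\chi_0,\dots,\chi_N$ form a
basis. By Lemma \ref{lem:dual}, $Q$ is triangular in this basis, with the stated
diagonal entries. For the hazard chain all $c_i=1$, so $P$ has characteristic
polynomial $x^{2N+1}(x-1)$. Hence $P^{2N+1}P=P^{2N+1}$, and every row of
$P^{2N+1}$ is the stationary distribution.
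\end{proof}

Conversely, if $c_0=\dots=c_{2N}$ then $(a_i)$ is nondecreasing, because $\gamma$
is. So among the chains $\Id+Q(\pi,\gamma)$ on a finite interval, only the hazard
chains become stationary from every state in finitely many steps.

\subsubsection{Example: The uniform distribution}

For the uniform law on $\{0,\dots,N\}\times\{d,b\}$ we have $a_i=1/(2N+2-i)$.
With $L=2(N+1-n)$, the transition probabilities out of level $n$ are
\begin{align*}
\lambda_n&=\frac{L-3}{L-1}, & \kappa_n&=\frac1{L-1}, & \delta_n&=\frac1L,\\
\mu_n&=\frac{L}{L+2}, & \nu_n&=\frac{L}{(L+1)(L+2)}, & \beta_n&=\frac{L-1}{L(L+1)},
\end{align*}
except that $\lambda_N=\kappa_N=\mu_0=\nu_0=0$ and $\beta_0=1-1/(2N+2)$. Away
from the ends, the probability of turning is roughly the reciprocal of the
distance to the upper end. This is a lattice counterpart of the damping in
\cite{CC}. In the sampler of \cite{DHN} this probability is a constant of order
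$1/N$.

\section{Two-sided alternating birth-death process}\label{sec:two}

In Sections \ref{sec:trans} and \ref{sec:dist} the set of levels is $\ZZ$ or any
other interval, $(a_i)$ is nondecreasing, and $(Z_k)$ is the hazard chain of
$\pi$.

\subsection{Transition probabilities}\label{sec:trans}

\begin{theorem}\label{thm:closed}
Let $m,n\in I$ and $k\ge1$ satisfy $m-k<n\le m+k$, and put $w=m+n-k$. Then
\begin{equation}\label{eq:closed}
\PP_{(m,b)}(X_k\ge n)=\frac{S_{2n}}{S_{w+1}},\qquad
\PP_{(m,d)}(X_k\ge n)=\Big(1-\frac{a_w}{a_{2m}}\Big)\frac{S_{2n}}{S_{w+1}} .
\end{equation}
For both initial states, $\PP(Z_k=(n,d))=a_{2n}\PP(X_k\ge n)$.
\end{theorem}

\begin{proof}
Put $\theta_i=a_i/S_{i+1}=1/S_{i+1}-1/S_i$ for $i<2n$. Since all $c_i=1$, Lemma
\ref{lem:dual} gives $P\psi_j=\psi_{j+1}$ for $j$ in or above $I$, and
\[
P\frac{\chi_j}{S_{2j}}=\frac{\chi_{j-1}}{S_{2j-2}}
+\theta_{2j-2}\psi_{j-1}+\theta_{2j-1}\psi_j,\qquad j\le n .
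\]
Here $\chi_j=1$ below $I$, and terms with $\theta_i=0$ are omitted. At and below
a smallest level the identity just says $P1=1$. Induction on $k$ yields
\[
P^k\frac{\chi_n}{S_{2n}}=\frac{\chi_{n-k}}{S_{2n-2k}}
+\sum_{i=2n-2k}^{2n-1}\theta_i\,\psi_{i+k-n}.
\]
We evaluate this at $(m,b)$. There $\chi_{n-k}=1$, and $\psi_{i+k-n}$ is $1$ for
$i\le w$ and $0$ for $i>w$. Our assumptions give $2n-2k\le w\le2n-1$, so the
right side telescopes to $1/S_{w+1}$. At $(m,d)$ only the term $i=w$ is
different, and it is smaller by $\theta_w/a_{2m}$. This proves
\eqref{eq:closed}. Finally, $P^k\psi_n=\psi_{n+k}$ vanishes on level $m$, because
$n+k>m$. This is the last assertion.
\end{proof}

The theorem determines $P^k$ completely, since the only other state which can be
reached in $k$ steps is $(m-k,d)$.

\subsection{Distance to the stationary distribution}\label{sec:dist}

Let $p$ be the level marginal of $\pi$. The next theorem says that the error is
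at most the mass outside an interval, as soon as there has been time to walk to
its lower end and then to its upper end, with two steps to spare.

\begin{theorem}\label{thm:TV}
Let $\ell\le m\le r$ be levels in $I$, and let $k\ge(m-\ell)+(r-\ell)+2$. Then
the hazard chain satisfies
\begin{align*}
\|P^k((m,b),\cdot)-\pi\|&\le1-p([\ell,r]),\\
\|P^k((m,d),\cdot)-\pi\|&\le1-p([\ell,r])+\frac{a_{2\ell-2}}{a_{2m}} .
\end{align*}
\end{theorem}

\begin{proof}
Let $\rho=P^k((m,b),\cdot)$. The first step is not downwards, so $\rho$ vanishes
on the levels $\le m-k$. For a level $n$ with $m-k<n\le r$ we have $n+1\le m+k$
and $w=m+n-k\le2\ell-2$. Theorem \ref{thm:closed} gives
\begin{equation}\label{eq:rho}
\rho(n,d)=\frac{\pi_{2n}}{S_{w+1}},\qquad
\rho(n,b)=\frac{S_{2n+1}}{S_{w+1}}-\frac{S_{2n+2}}{S_{w+2}}
\le\frac{\pi_{2n+1}}{S_{w+1}},
\end{equation}
where $S_{2n+2}=0$ at a largest level. Since $S_{w+1}\ge S_{2\ell}$, we obtain
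$\min(\rho,\pi)\ge S_{2\ell}\,\rho$ on all levels $\le r$. The mass of $\rho$
above level $r$ is
\[
\frac{S_{2r+2}}{S_{m+r+2-k}}\le\frac{S_{2r+2}}{S_{2\ell}} .
\]
Therefore
\[
1-\|\rho-\pi\|\ \ge\sum_{i\le2r+1}\min(\rho_i,\pi_i)
\ \ge\ S_{2\ell}\Big(1-\frac{S_{2r+2}}{S_{2\ell}}\Big)=p([\ell,r]).
\]

Now let $\tilde\rho=P^k((m,d),\cdot)$. To obtain $\tilde\rho$ from
\eqref{eq:rho}, we multiply the terms with denominator $S_{w+1}$ by
$1-a_w/a_{2m}$ and the subtracted term by $1-a_{w+1}/a_{2m}$. The second factor
is not larger than the first. Hence $\tilde\rho\ge(1-a_{2\ell-2}/a_{2m})\rho$ on
the levels $\le r$, and
\[
1-\|\tilde\rho-\pi\|\ge\Big(1-\frac{a_{2\ell-2}}{a_{2m}}\Big)p([\ell,r]).\qedhere
\]
\end{proof}

Taking $[\ell,r]=[m-j,m+j]\cap I$ and using Lemma \ref{lem:split}, we obtain the
comparison with the lower bound \eqref{eq:limit}.

\begin{cor}\label{cor:three}
Let $p$ be a strictly positive probability on $I$ with nondecreasing hazard rate.
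There is an irreducible alternating chain whose stationary distribution $\pi$ has
level marginal $p$, such that
\[
\|P^k((m,b),\cdot)-\pi\|\le\varepsilon_m(j)
\qquad\text{for all } m\in I,\ j\ge0,\ k\ge3j+2 .
\]
\end{cor}

\begin{remark}
\textbf{(a)} The hypothesis says that the tail function of $p$ is log-concave,
which is true for all log-concave $p$. Reflecting the levels and exchanging $b$
and $d$ gives the same result for all $p$ with log-concave distribution function.
This includes every nonincreasing $p$ on $\N_0$, however heavy its tail.

\textbf{(b)} In continuous time take $Q=\eta(P-\Id)$, so that
$\Lambda_n,M_n\le\eta$, and let $K$ be a Poisson process of rate $\eta$. From
$(m,b)$, the distance to $\pi$ at time $t$ is at most
$\varepsilon_m(j)+\PP(K(t)<3j+2)$, for every $j$. For any alternating process
with $\Lambda_n,M_n\le\eta$ and the same $p$, the distance is at least
$\varepsilon_m(j)-\PP(K(t)>j)$.

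\textbf{(c)} For the hazard chain the factor $3$ cannot be reduced. On
$I=\{0,\dots,2m\}$ we have $\varepsilon_m(m)=0$, whereas
$\PP_{(m,b)}(X_{3m}=2m)=p_{2m}/S_1\ne p_{2m}$. We do not know whether other
alternating chains achieve a smaller factor for all our targets. From a lower
boundary only one step is lost: if $\min I=0$ and $\xi$ has law $p$, then
\eqref{eq:closed} shows that under $\PP_{(0,d)}$ the level $X_{j+1}$ has the law
of $\min(\xi,j)$.

\textbf{(d)} We do not claim that the hypothesis of Corollary \ref{cor:three} is
necessary, but some hypothesis is. Let
$p=(\frac{1-\epsilon}2,\epsilon,\frac{1-\epsilon}2)$ on $\{0,1,2\}$, and consider
any alternating chain with this stationary marginal. One of the two states of
level $2$ has stationary mass at least $(1-\epsilon)/4$. From that state, level
$1$ is reached within $k$ steps with probability at most
$4k\epsilon/(1-\epsilon)$. Every path down from $(2,b)$ visits both states of
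level $2$. So convergence from $(2,b)$ takes at least of order $1/\epsilon$
steps, although $\varepsilon_2(2)=0$.

\textbf{(e)} The construction uses the hazard rates of the target. Unlike a
Metropolis algorithm, it cannot be run from the ratios $p_{n+1}/p_n$ near the
current level alone.
\end{remark}

\subsection{Example: Telegraph process}

Let $f$ be a strictly positive $C^1$ probability density on $\R$. Put
$S(x)=\int_x^\infty f$, and assume that $h=f/S$ is nondecreasing. A particle at
position $X(t)$ moves with velocity $V(t)\in\{+1,-1\}$. At position $x$ its
velocity switches
\begin{equation}\label{eq:telerates}
\text{from $+1$ to $-1$ at rate } h(x),\qquad
\text{from $-1$ to $+1$ at rate } h'(x)/h(x).
\end{equation}
The rates are continuous and the speed is one, so there is no explosion. Their
difference is $-f'/f$, so this is a zig-zag process for $f$. Let $\pi$ be the law
on $\R\times\{+1,-1\}$ with density $f/2$ for each velocity, and let $P_t$ be the
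transition function.

\begin{theorem}\label{thm:tele}
\textbf{(a)} If $|y-x|<t$ and $w=(x+y-t)/2$, then
\begin{equation}\label{eq:tele}
\PP_{(x,+1)}(X(t)>y)=\frac{S(y)}{S(w)},\qquad
\PP_{(x,-1)}(X(t)>y)=\Big(1-\frac{h(w)}{h(x)}\Big)\frac{S(y)}{S(w)} .
\end{equation}
\textbf{(b)} If $\ell<x<r$ and $t\ge(x-\ell)+(r-\ell)$, then
\[
\|P_t((x,+1),\cdot)-\pi\|\le1-\int_\ell^rf,\qquad
\|P_t((x,-1),\cdot)-\pi\|\le1-\int_\ell^rf+\frac{h(\ell)}{h(x)} .
\]
In particular, $\pi$ is the unique stationary distribution.
\end{theorem}

\begin{proof}
\textbf{(a)} Fix $y$. Let $U_+(t,x)$ and $U_-(t,x)$ be the two right sides of
\eqref{eq:tele}, regarded as $C^1$ functions on all of $\R^2$. We have
$(1/S)'=h/S$, $(\partial_t-\partial_x)w=-1$ and $(\partial_t+\partial_x)w=0$.
Hence
\begin{align*}
(\partial_t-\partial_x)U_+&=-h(w)U_+=h(x)(U_--U_+),\\
(\partial_t+\partial_x)U_-&=\frac{h(w)h'(x)}{h(x)^2}U_+=\frac{h'(x)}{h(x)}(U_+-U_-).
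\end{align*}
These are the backward equations. Up to time $t$ the particle stays in a compact
set, so $U_{V(s)}(t-s,X(s))$, $0\le s\le t$, is a bounded martingale.

Let $\sigma\in(0,t]$ be the first time $s$ with $|X(s)-y|=t-s$. It is
predictable, because $X$ is continuous. The switching rates are locally bounded,
so almost surely $V$ is constant in a neighbourhood of $\sigma$.

Suppose $V(\sigma)=+1$. Then $X(s)-y+(t-s)$ is constant near $\sigma$, and it is
positive before $\sigma$. Hence $X(\sigma)=y+(t-\sigma)$ and $\sigma<t$. At this
point $w=y$, so the martingale equals $1$. Moreover $X(t)>y$, because
$X(s)-y-(t-s)$ is nondecreasing, vanishes at $\sigma$, and is strictly increasing
there.

If $V(\sigma)=-1$, the same reasoning gives $X(\sigma)=y-(t-\sigma)$ and
$X(t)<y$. At this point $w=X(\sigma)$, so the martingale equals $0$. Thus its
value at $\sigma$ is the indicator of $\{X(t)>y\}$, and optional stopping proves
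\eqref{eq:tele}.

\textbf{(b)} Write either expression in \eqref{eq:tele} as $F(t,y)=S(y)G(w)$.
By (a), on $(x-t,x+t)$ the law of $(X(t),V(t))$ has densities $\rho_\pm$ with
$\rho_++\rho_-=-\partial_yF$. Let $\varphi$ be a $C^1$ function whose derivative
has compact support in this interval. Then
\[
\int\varphi'\,(\rho_+-\rho_-)\,dy=\EE\big[V(t)\varphi'(X(t))\big]
=\frac{d}{dt}\EE\varphi(X(t))=\int\varphi'\,\partial_tF\,dy .
\]
So $\rho_+-\rho_-=\partial_tF$, and therefore
\begin{equation}\label{eq:dens}
\rho_-(y)=\tfrac12f(y)G(w),\qquad
\rho_+(y)=\tfrac12f(y)G(w)-\tfrac12S(y)G'(w).
\end{equation}
We have $r<x+t$, and $y\le r$ implies $w\le\ell$.

For the initial state $(x,+1)$, the function $G=1/S$ is increasing, and there is
no mass on $(-\infty,x-t]$. So $S(\ell)\rho_\pm\le\min(\rho_\pm,f/2)$ on
$(-\infty,r]$. Also $\PP(X(t)>r)\le S(r)/S(\ell)$. The common mass of the two
laws is thus at least $S(\ell)-S(r)$, which is the first bound.

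For the initial state $(x,-1)$, the function $G$ is multiplied by the
nonincreasing factor $1-h(w)/h(x)$. By \eqref{eq:dens}, the densities on
$(x-t,r]$ are at least $1-h(\ell)/h(x)$ times the previous ones. This gives the
second bound.

Finally, $h$ is monotone and integrable at $-\infty$, so $h(\ell)\to0$ as
$\ell\to-\infty$. Hence $P_t(z,\cdot)\to\pi$ in total variation for every $z$,
and $\pi$ is the unique stationary distribution.
\end{proof}

Take $\ell=x-t/3$ and $r=x+t/3$. The first bound in (b) is then the mass outside
$[x-t/3,x+t/3]$, which is a lower bound for the error at time $t/3$ of every
motion from $x$ with speed at most one. If $|y|^{-1}\log f(y)\to-\infty$ as
$|y|\to\infty$, both bounds decay faster than any exponential in $t$.

\begin{cor}
Let $f$ be the standard normal density, and use the rates \eqref{eq:telerates}.
Then for all $t>0$
\[
\|P_t((0,+1),\cdot)-\pi\|\le e^{-t^2/18},\qquad
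\Delta(t):=\int\|P_t(z,\cdot)-\pi\|\,\pi(dz)\le4e^{-t^2/288}.
\]
The generator on $L^2(\pi)$ has no eigenvalue other than $0$.
\end{cor}

\begin{proof}
The density is log-concave, so $h$ is nondecreasing. The mass outside $[-u,u]$ is
at most $e^{-u^2/2}$, which gives the first bound.

If $|x|\le t/12$, then $[x-t/3,x+t/3]$ contains $[-t/4,t/4]$. Since $f\le h\le2f$
on the negative axis,
\[
\frac{h(x-t/3)}{h(x)}\le\frac{h(-t/4)}{h(-t/12)}\le2e^{-t^2/36}.
\]
The remaining $x$ have mass at most $e^{-t^2/288}$. Hence
$\Delta(t)\le e^{-t^2/32}+2e^{-t^2/36}+e^{-t^2/288}$.

For $g\in L^2(\pi)$, truncation at height $R$ gives
$\|P_tg-\pi g\|_1\le2R\Delta(t)+2\|g\|_2^2/R$. Optimizing in $R$, we get
$\|P_tg-\pi g\|_1\le4\|g\|_2\sqrt{\Delta(t)}$. An eigenfunction $g$ with
eigenvalue $\omega\ne0$ would satisfy $\pi g=0$ and
$\|P_tg\|_1=e^{t\operatorname{Re}\omega}\|g\|_1$. This contradicts the last
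bound for large $t$.
\end{proof}

\end{document}
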